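\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\spa}{\mathrm{sp}}

\title{A Golden-Ratio Threshold for Forgetting in a Wide\\ Teacher-Student Model, and How LoRA Shifts It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How similar must a new task be to an old one before learning it overwrites the old representation? We answer this question in the two-task erf teacher-student model that Marchetta et al.\ use to study Low-Rank Adaptation (LoRA). We take small learning rates, student width $K\to\infty$, rank proportional to $K$ and a fixed effective adapter speed. The first task is learned from a small initialization and left unspecialized, and forgetting is measured at matched transfer. With a zero-initialized second head, full fine-tuning has a critical similarity $K^{-\varphi+o(1)}$, where $\varphi$ is the golden ratio. Polynomially small similarities below this scale cause no forgetting in the limit. Above it, and already for asymptotically orthogonal tasks, the excess error on the first task reaches $\varphi^2$ times that of an untrained network as the second task approaches its plateau. For LoRA and for masks on hidden units, the exponent is determined by an explicit cubic equation. A small adapter reduces forgetting above its threshold. However, every adapter of rank at most $K/2$, initialized with the cyclic scheme of Marchetta et al., has a lower threshold than full fine-tuning. There is therefore a range of similarities in which full fine-tuning forgets nothing while LoRA forgets a positive amount, for all but a discrete set of transfer levels. The same reversal occurs for a mask that protects the most important half of the units.
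\end{abstract}

\section{Introduction}

A network that meets a second task can modify the features it already has, or it can build new ones from unused capacity. The first option causes forgetting, and the second need not. Experiments and solvable models suggest that the choice depends on task similarity, with the most damage done at intermediate values \citep{ramasesh,lee21,lee22}.

\citet{marchetta} brought Low-Rank Adaptation \citep[LoRA;][]{hu} into this picture. They derive order-parameter equations for a two-layer student that learns one teacher and then adapts to a correlated teacher through a low-rank update. Integrating these equations from an unspecialized first-task representation, they observe that LoRA forgets less than full fine-tuning. A mask that freezes the units with the largest readouts, called State-Dependent Gradient Masking (SDGM), forgets less still. They also observe that forgetting peaks at intermediate similarity, although no unit has specialized.

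These observations concern how much is forgotten. We ask where forgetting begins: \emph{at what similarity does the network start to overwrite its old representation, and does restricting the update move this point up or down?}

One might expect a threshold of order one, which a protective method would raise. In a wide student both expectations fail. The threshold vanishes as a power of the width, and LoRA and SDGM lower it. The cause is a race between two unstable modes at the task switch. One mode re-uses the old representation. It has a head start, but the Task 2 head can damp it by reading the old features. The other mode avoids the old representation and grows faster. Restricting the update weakens the damping of the first mode, which then wins at smaller similarities.

\paragraph{Main contributions.}
All results are for the small-learning-rate, large-width setting of Section~\ref{sec:setting}. We write $\varphi=(1+\sqrt5)/2$.
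\begin{itemize}
\item \textbf{A critical similarity.} For a second head of vanishing norm $\sigma$, forgetting sets in at
$c_*=\max\{\sigma^{\theta},K^{-\theta/(1-\theta)}\}$, up to a factor $c_*^{o(1)}$ (Theorem~\ref{thm:threshold}). The exponent $\theta$ solves a cubic. The theorem covers full fine-tuning, masks, and LoRA with a trained or frozen up-projection. For full fine-tuning, $c_*=\max\{\sigma^{1/\varphi},K^{-\varphi}\}$.
\item \textbf{Forgetting above the threshold.} We obtain the forgetting-transfer curve of full fine-tuning in closed form. For a frozen up-projection we give two-sided bounds, and for a trained one an upper bound (Theorem~\ref{thm:height}).
\item \textbf{A reversal.} LoRA of rank at most $K/2$, and SDGM with half of the units frozen, forget in a range of similarities where full fine-tuning does not. For a trained up-projection we exclude a discrete set of transfer levels (Corollary~\ref{cor:reversal}).
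\end{itemize}

\section{Related Work}

\paragraph{Task similarity and forgetting.}
The peak at intermediate similarity was observed by \citet{ramasesh} and reproduced in teacher-student equations by \citet{lee21}. The closest work to ours is \citet{lee22}, who proposed that the peak comes from competition between re-using a specialized unit and activating a dormant one. That idea is theirs, and they support it numerically. \citet{jarvis} associate the peak with specialization and report monotone forgetting in non-specialized networks. We prove that the competition also takes place when no unit is specialized or dormant, between two collective directions of the hidden layer. \citet{goldfarb} compute the dependence on similarity in linear regression, and \citet{graldi} derive infinite-width dynamics for sequential tasks. To our knowledge, none of these works gives a scaling law for the onset of forgetting.

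\paragraph{Forgetting under LoRA.}
Experiments often find that LoRA forgets less than full fine-tuning \citep{biderman}, with exceptions \citep{shuttleworth}. \citet{steele} relates LoRA forgetting to angles between task subspaces. \citet{nwemadji} compute escape times for LoRA in single-index models. Our model, our masks and the comparison at matched transfer all come from \citet{marchetta}.

\paragraph{Learning dynamics from small weights.}
The order-parameter approach goes back to \citet{saad}. We use the balance laws of \citet{du} and the view of learning as a race between pathways \citep{saxe}. The flow of a single linear neuron is solved by \citet{kunin}, and \citet{kumar} show that fitting a new head distorts pretrained features. Power laws set by ratios of eigenvalues are classical for passages near saddles \citep{bakhtin}. In our problem the faster mode is seeded by the nonlinearity of the activation, so the width law cannot be obtained from a linear network.

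\section{Adapting an Unspecialized Representation: Problem Setting}
\label{sec:setting}

\paragraph{Teachers and student.}
Inputs are standard Gaussian in $\R^N$ and the activation is $\operatorname{erf}(z/\sqrt2)$. Teacher $\dagger$ (Task 1) and teacher $\ddagger$ (Task 2) each have $M$ hidden units, with readouts $+1$ and $-1$ respectively. Their weights satisfy
\[
W^\dagger W^{\dagger T}=W^\ddagger W^{\ddagger T}=NI_M,\qquad W^\dagger W^{\ddagger T}=cNI_M,
\]
where $c\in[0,1]$ is the task similarity. The student has $K$ hidden units, a shared first layer $J$ and one head per task. The generalization error $\epsilon^*$ on task $*$ is half the mean squared error. Throughout, $M$ is fixed and $K\to\infty$.

We keep the equations of \citet{marchetta} to first order in the learning rates. This gives gradient flow on $\epsilon^*$. For fixed $K$, it is the limit of their full system on bounded intervals of rescaled time, as the learning rates go to zero in fixed ratios.

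\paragraph{Reduction to a plane.}
Let $e_1$ and $e$ be the unit vectors along $\sum_mW^\dagger_m$ and $\sum_mW^\ddagger_m$. A vector in their plane has the same overlap with all units of a given teacher. Rows of $J$ that start in this plane therefore stay in it. We use coordinates in which $e_1=(1,0)$ and $e=(c,\bar c)$, with $\bar c=\sqrt{1-c^2}$.

Put $b=\sqrt{M/2}$. Divide $J$ by $\sqrt{bN}$ and the heads by $\sqrt b$, and flip the sign of the second head. Now $J\in\R^{K\times2}$. The arcsine formula for erf units \citep{saad} gives
\[
\epsilon^*=\frac{M}{2\pi}\Big(\frac\pi3-1+E^*\Big),
\]
where the \emph{excess error} on Task 2, with head $h$, is
\begin{equation}\label{eq:E}
E^\ddagger=1+\frac1b\sum_{k,l}h_kh_l\arcsin(b\,\hat J_k\cdot\hat J_l)-4\sqrt b\sum_kh_k\arcsin\frac{\hat J_k\cdot e}{2\sqrt b},
\qquad \hat J_k=\frac{J_k}{\sqrt{1+b|J_k|^2}}.
\end{equation}
The excess error $E^\dagger$ is the same expression with $(h^\dagger,e_1)$ in place of $(h,e)$. The zero function has $E^*=1$. The best linear predictor has $E^*=0$, and we call this level the plateau.

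\paragraph{Task 1.}
Training starts from $J=0$ and $h^\dagger=\sigma_1Z/\sqrt K$, where $Z$ is a standard Gaussian vector and $K^{-O(1)}\le\sigma_1\to0$. Both layers have the same learning rate. Training stops when $E^\dagger=1/\log K$. At that point $J=xe_1^T$, and both $x$ and $h^\dagger$ are close to $Z/\sqrt K$ (Lemma~\ref{lem:switch}). The representation is thus spread over all units, and none of them has specialized.

\paragraph{Task 2.}
The head $h^\dagger$ is frozen. The new head starts at $h(0)=\sigma Z'/\sqrt K$, with $Z'$ an independent standard Gaussian vector and $0\le\sigma\to0$. We write $J=xe_1^T+BA$, with $A\in\R^{L\times2}$ and $B\in\R^{K\times L}$. After rescaling time and the two factors, the flow is
\begin{equation}\label{eq:flow}
\dot h=-\tfrac12\nabla_hE^\ddagger,\qquad \dot A=-\tfrac12\nabla_AE^\ddagger,\qquad \dot B=-\tfrac\lambda2\nabla_BE^\ddagger,\qquad A(0)=0,\quad B(0)=\sqrt p\,U.
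\end{equation}
The columns of $U$ are the normalized indicators of $L$ disjoint groups of $n$ units. In the notation of \citet{marchetta},
\[
p=\frac{n\gamma^2\eta_A}{L\eta_h},\qquad \lambda=\frac{b\gamma^2\eta_A\eta_B}{L\eta_h^2}.
\]
We keep the adapter speed $p>0$ and the rate $\lambda\ge0$ fixed as $K$ grows, which amounts to taking $\gamma^2\propto L$. Let $\Pi=UU^T$. The \emph{exposure} $\omega=\lim|\Pi x|^2/|x|^2$ is the fraction of the old representation on which the adapter initially acts. We consider the following methods.
\begin{itemize}
\item \textbf{Full fine-tuning:} $U=I$, $p=1$ and $\lambda=0$. Here $\omega=1$.
\item \textbf{LoRA:} $K=nL$ with $n\ge2$ fixed, and units are assigned to groups cyclically. The up-projection is trained ($\lambda>0$) or frozen ($\lambda=0$). Here $\omega=L/K$.
\item \textbf{Masks:} $n=1$, $\lambda=0$, and $L/K\in(0,1)$ is fixed. SDGM leaves plastic the $L$ units with the smallest $|h_k^\dagger|$. Then $\omega=\mathbb E[Z_1^2\mathbf 1_{|Z_1|\le z}]$, where $\mathbb P(|Z_1|\le z)=L/K$. Inverse SDGM selects the largest readouts, and uses the upper tail instead. Random SDGM has $\omega=L/K$.
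\end{itemize}

\paragraph{Forgetting at matched transfer.}
Fix a level $\ell\in(0,1)$. Let $F_K(\ell)$ be the increase of $E^\dagger$ between the task switch and the first time at which $E^\ddagger=\ell$. The logarithmic forgetting used by \citet{marchetta} is $\log\big(1+F_K(\ell)/(\pi/3-1)\big)+o(1)$. Limits in $K$ are in probability. Whenever we assert such a limit, we also assert that the level is reached with probability tending to one.

\section{A Dynamical Theory of the Onset of Forgetting}

\paragraph{Two competing modes.}
We first outline the mechanism. For $c=\sigma=0$ the state at the switch is a saddle. To leading order in $1/K$, the Task 2 head and the adapter can grow together in two ways. In any direction of the range of $\Pi$ orthogonal to $x$, they grow at rate $\sqrt p$ and leave the Task 1 output unchanged. We call these the \emph{spare modes}. There is also one \emph{re-use mode}, in the span of $x$ and $\Pi x$. It grows at the slower rate $\theta\sqrt p$, where $\theta$ is the unique root in $(0,1)$ of
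\begin{equation}\label{eq:theta}
(1-\theta^2)(1+\sqrt p\,\theta)=\omega .
\end{equation}
For full fine-tuning this equation reduces to $\theta^2+\theta=1$, so that $\theta=1/\varphi$.

\paragraph{Their initial amplitudes.}
The re-use mode starts with an amplitude of order $c$. The spare modes receive the random head, of size $\sigma$, and a second contribution from the curvature of the activation. Units with larger weights are slightly more saturated, so they respond less to the new signal. Let $X=\operatorname{diag}(x)$, and let $Q$ project onto the part of the range of $\Pi$ orthogonal to $x$. The effective initial head of the spare modes turns out to be
\begin{equation}\label{eq:xi}
\xi=Qh(0)-bc\,\frac{QX^2\Pi x}{|\Pi x|^2},\qquad |\xi|\asymp\sigma+\frac cK .
\end{equation}
Re-use should win when $c\gg|\xi|^\theta$. The next theorem, proved in Appendix~\ref{app:race}, confirms this for the nonlinear flow.

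\begin{theorem}[Critical similarity]\label{thm:threshold}
Consider any method of Section~\ref{sec:setting}, let $\theta$ solve \eqref{eq:theta}, and set
\[
c_*=\max\big\{\sigma^{\theta},\;K^{-\theta/(1-\theta)}\big\}.
\]
Fix $\ell,\chi\in(0,1)$. Let $c\to0$ and $\sigma\to0$, with $c+\sigma\ge K^{-O(1)}$.
\begin{enumerate}
\item[(i)] If $c\le c_*^{1+\chi}$, then $F_K(\ell)\to0$.
\item[(ii)] If $c\ge c_*^{1-\chi}$, then $F_K(\ell)\to F_*(\ell)$, a deterministic limit that depends only on $\ell,\omega,p,\lambda$.
\end{enumerate}
If $\lambda=0$, then $F_*(\ell)>0$ for every $\ell$. If $\lambda>0$, then $F_*$ has at most finitely many zeros in each interval $[\ell_0,1)$ with $\ell_0>0$.
\end{theorem}

The threshold does not depend on the teacher width $M$, or on whether the up-projection is trained.

\section{Stability and Plasticity on the Two Sides of the Threshold}

\subsection{Exposure Controls the Amount of Forgetting}

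For fixed $c>0$, write $F_c(\ell)=\lim_KF_K(\ell)$. The following theorem is proved in Appendix~\ref{app:orbit}.

\begin{theorem}[Forgetting above the threshold]\label{thm:height}
In the setting of Section~\ref{sec:setting}, the following hold.
\begin{enumerate}
\item[(a)] For full fine-tuning,
\[
F_*(\ell)=\big(1-\sqrt{1-f}\big)^2+\varphi f,\qquad\text{where } f\in(0,1)\text{ solves }(1-f)(1-f/\varphi^2)=\ell .
\]
In particular, $F_*(\ell)\to\varphi^2$ as $\ell\to0$. For fixed $c\in(0,1]$, $F_c(\ell)\to\varphi^2-2c\sqrt\varphi$ as $\ell\to0$.
\item[(b)] If $\lambda=0$, then
\[
\omega\sqrt p\,(1-\sqrt\ell)\le F_*(\ell)\le\omega\sqrt p\,(1+\sqrt\ell)+4\omega^2 .
\]
For fixed $c\in(0,1)$ and $p$, and for small enough $\omega$, $F_c(\ell)$ exists for every $\ell$, and
\[
\lim_{\omega\to0}\ \limsup_{\ell\to0}\ \Big|\frac{F_c(\ell)}{\omega}-\sqrt{p(1-c^2)}\Big|=0 .
\]
\item[(c)] If $\lambda>0$, then $F_*(\ell)=O(\omega)$ as $\omega\to0$ with $\ell,p,\lambda$ fixed.
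\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:threshold} give the shape of the peak under full fine-tuning, for small $\ell$. Forgetting rises from $0$ to about $2.62$ within a vanishing range of similarities. It then decreases linearly to about $0.07$ at $c=1$. So the profile is non-monotone at large finite width, while its limit at fixed $c>0$ is monotone. Both of the shapes discussed by \citet{jarvis} thus appear in one unspecialized network.

Part (b) quantifies the benefit of choosing the mask well. A random mask with a small plastic fraction has $\omega=L/K$, whereas SDGM has $\omega\sim\frac\pi6(L/K)^3$.

Table~\ref{tab} evaluates the parameters for the methods compared by \citet{marchetta}. The last column ranks the five methods in the order found in their selection ablation. This is only a consistency check, since that experiment has $K=10$, a finite learning rate, and a trained up-projection for LoRA.

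\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Method & $\omega$ & $p$ & $\theta$ & $\theta/(1-\theta)$ & $\omega\sqrt p$\\
\midrule
Full fine-tuning & $1$ & $1$ & $0.618$ & $1.62$ & $1$\\
Inverse SDGM & $0.929$ & $0.2$ & $0.487$ & $0.95$ & $0.415$\\
LoRA & $0.5$ & $0.4$ & $0.819$ & $4.5$ & $0.316$\\
Random SDGM & $0.5$ & $0.2$ & $0.794$ & $3.9$ & $0.224$\\
SDGM & $0.071$ & $0.2$ & $0.975$ & $39$ & $0.032$\\
\bottomrule
\end{tabular}
\caption{\textbf{Exponents and forgetting scales.} The restricted methods have $L=K/2$, and the values of $p$ are those implied by the hyper-parameters of \citet{marchetta}. For $\sigma=0$ the threshold is $K^{-\theta/(1-\theta)}$.}
\label{tab}
\end{table}

\subsection{Restricting the Update Can Cause Forgetting}

\begin{corollary}[Reversal]\label{cor:reversal}
Consider LoRA or a mask with $\omega<(\varphi+\sqrt p)/\varphi^2$. This condition holds for every $p$ if $\omega\le1/\varphi$, and for every $\omega<1$ if $p\ge1$. Then $\theta>1/\varphi$. Take $\sigma=0$ and $c=K^{-\tau}$ with
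\[
\varphi<\tau<\frac{\theta}{1-\theta}.
\]
Then $F_K(\ell)\to0$ for full fine-tuning, while $F_K(\ell)\to F_*(\ell)$ for the restricted method. The latter limit is positive for every $\ell$ if $\lambda=0$, and outside a discrete set of levels if $\lambda>0$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:theta} is strictly concave on $[0,1]$. It equals $1$ at $0$, where it is increasing, and it vanishes at $1$. It therefore exceeds $\omega$ exactly on the part of $(0,1)$ to the left of the root. Its value at $1/\varphi$ is $(\varphi+\sqrt p)/\varphi^2$, which gives $\theta>1/\varphi$. Now apply Theorem~\ref{thm:threshold} to both methods.
\end{proof}

The hypothesis covers LoRA at every rank $L=K/n\le K/2$, and SDGM with at least half of the units frozen. By Theorem~\ref{thm:height}, an adapter with small $\omega$ forgets less than full fine-tuning when $c\to0$ above both thresholds. The ranking of the two methods is therefore reversed as the similarity decreases.

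At fixed $K$ the stopping levels are crossed transversally. By continuous dependence, the strict inequality in Corollary~\ref{cor:reversal} also holds in the full equations of \citet{marchetta}, with high probability for large $K$, once the learning rates are small enough.

\subsection{Independent Tasks}

Two independent teachers in finite dimension have a similarity of order $N^{-1/2}$. The threshold then becomes a condition on the input dimension.

\begin{corollary}\label{cor:independent}
Let $M=1$, and draw the two teacher vectors independently and uniformly on the sphere of radius $\sqrt N$. Take $N=K^{\tau+o(1)}$ with $\tau>0$, and run full fine-tuning by gradient flow with $\sigma=0$. Then $F_K(\ell)\to F_*(\ell)>0$ if $\tau<1+\sqrt5$, and $F_K(\ell)\to0$ if $\tau>1+\sqrt5$.
\end{corollary}

\begin{proof}
For $M=1$, formula \eqref{eq:E} is exact at finite $N$. The symmetry $(e,h)\mapsto(-e,-h)$ lets us assume $c\ge0$. Then $c=K^{-\tau/2+o(1)}$ in probability, and $2\varphi=1+\sqrt5$. Theorem~\ref{thm:threshold} applies.
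\end{proof}

\section{Discussion and Conclusions}

In this model, a restriction of the update has two effects. It limits the damage when the old representation is re-used, and it changes the similarity at which re-use begins. At a fixed adapter speed, reducing the exposure lowers the damage and also lowers the threshold. A comparison at a single similarity sees only one of these effects. The scale of the new head is a separate control, since it raises the threshold to at least $\sigma^\theta$.

The results have several limits. We do not describe the crossover at $c\asymp c_*$. We do not treat SGD noise at a fixed learning rate, a rank that stays bounded as $K$ grows, or training past the plateau into specialization. The exponent $\varphi$ relies on equal learning rates and on the balance between the layers that Task 1 leaves behind. All statements are asymptotic, and we report no experiments.

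\begin{thebibliography}{99}\small
\bibitem[Bakhtin(2011)]{bakhtin} Y. Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields} 150, 2011.
\bibitem[Biderman et~al.(2024)]{biderman} D. Biderman et al. LoRA learns less and forgets less. \emph{TMLR}, 2024.
\bibitem[Du et~al.(2018)]{du} S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Goldfarb et~al.(2024)]{goldfarb} D. Goldfarb, I. Evron, N. Weinberger, D. Soudry, P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: an analytical model. arXiv:2401.12617.
\bibitem[Graldi et~al.(2025)]{graldi} J. Graldi, A. Breccia, G. Lanzillotta, T. Hofmann, L. Noci. The importance of being lazy: scaling limits of continual learning. arXiv:2506.16884.
\bibitem[Hirsch et~al.(1977)]{hps} M. Hirsch, C. Pugh, M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.
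\bibitem[Hu et~al.(2022)]{hu} E. Hu et al. LoRA: low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem[Jarvis et~al.(2025)]{jarvis} D. Jarvis, S. Lee, C. Domin\'e, A. Saxe, S. Sarao Mannelli. A theory of initialisation's impact on specialisation. arXiv:2503.02526.
\bibitem[Kumar et~al.(2022)]{kumar} A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. \emph{ICLR}, 2022.
\bibitem[Kunin et~al.(2024)]{kunin} D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. \emph{NeurIPS}, 2024.
\bibitem[Lee et~al.(2021)]{lee21} S. Lee, S. Goldt, A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. arXiv:2107.04384.
\bibitem[Lee et~al.(2022)]{lee22} S. Lee, S. Sarao Mannelli, C. Clopath, S. Goldt, A. Saxe. Maslow's hammer for catastrophic forgetting: node re-use vs node activation. arXiv:2205.09029.
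\bibitem[Marchetta et~al.(2026)]{marchetta} T. Marchetta, F. Alessandroni, A. Breccia, A. Ingrosso, F. Gerace. A dynamical theory of LoRA in continual learning. arXiv:2609.39367.
\bibitem[Nwemadji et~al.(2026)]{nwemadji} G. Nwemadji, B. Loureiro, J. Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855.
\bibitem[Ramasesh et~al.(2021)]{ramasesh} V. Ramasesh, E. Dyer, M. Raghu. Anatomy of catastrophic forgetting: hidden representations and task semantics. \emph{ICLR}, 2021.
\bibitem[Saad and Solla(1995)]{saad} D. Saad, S. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52:4225, 1995.
\bibitem[Saxe et~al.(2022)]{saxe} A. Saxe, S. Sodhani, S. Lewallen. The neural race reduction: dynamics of abstraction in gated networks. \emph{ICML}, 2022.
\bibitem[Shuttleworth et~al.(2024)]{shuttleworth} R. Shuttleworth, J. Andreas, A. Torralba, P. Sharma. LoRA vs full fine-tuning: an illusion of equivalence. arXiv:2410.21228.
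\bibitem[Steele(2026)]{steele} B. Steele. Subspace geometry governs catastrophic forgetting in low-rank adaptation. arXiv:2603.02224.
\end{thebibliography}

\appendix

\section{The state at the task switch}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and set
\[
\mu=\sqrt p,\qquad \delta=K^{-1/2}\log^2K .
\]
Constants $C$ do not depend on $K$. The letter $\varepsilon$ stands for a quantity of size $(\log K)^{O(1)}/K$. Both may change from line to line.

\paragraph{Gradients.}
Let $d_k=(1+b|J_k|^2)^{-1/2}$. Differentiating \eqref{eq:E} gives
\begin{equation}\label{eq:grad}
\begin{aligned}
-\tfrac12\partial_{h_k}E^\ddagger&=2\sqrt b\arcsin\frac{\hat J_k\cdot e}{2\sqrt b}-\frac1b\sum_lh_l\arcsin(b\hat J_k\cdot\hat J_l),\\
-\tfrac12\partial_{J_k}E^\ddagger&=h_k\big(d_kI-bd_k^3J_kJ_k^T\big)\bigg[\frac{e}{\sqrt{1-(\hat J_k\cdot e)^2/(4b)}}-\sum_l\frac{h_l\hat J_l}{\sqrt{1-b^2(\hat J_k\cdot\hat J_l)^2}}\bigg].
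\end{aligned}
\end{equation}
If $|h|,|h^\dagger|,|J|=O(1)$ and $\max_k|J_k|=O(\delta)$, then expanding \eqref{eq:E} gives
\begin{equation}\label{eq:linerr}
E^\ddagger=|e-J^Th|^2+O(\delta^2),\qquad E^\dagger=|e_1-J^Th^\dagger|^2+O(\delta^2).
\end{equation}

\begin{lemma}\label{lem:switch}
With probability tending to one, Task 1 stops with $J=xe_1^T$, and both $x_k$ and $h_k^\dagger$ equal $(1+o(1))Z_k/\sqrt K$, uniformly in $k$. Moreover,
\[
|x|\to1,\qquad |h^\dagger-x|\to0,\qquad \frac{|\Pi x|^2}{|x|^2}\to\omega,\qquad |x|_\infty\le2\sqrt{\frac{\log K}K},
\]
\[
|X^2x|+|X^2\Pi x|\le \frac CK,\qquad |\xi|\asymp\sigma+\frac cK .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, the rows of $J$ stay parallel to $e_1$ during Task 1. In this paragraph write $h$ for $h^\dagger$, and let $r=1-h\cdot x$. Consider the time before stopping during which $|h|,|x|\le2$, $|x|_\infty\le\delta$ and $t\le\log^3K$. There \eqref{eq:linerr} and continuity give $r\ge1/\log K$, and \eqref{eq:grad} gives
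\[
\dot h_k=rx_k+O(\delta^2|x_k|),\qquad \dot x_k=rh_k+O(\delta^2|h_k|).
\]
Let $S=\int_0^tr$, which is increasing. Gronwall's inequality applied to $h_k\pm x_k$ yields
\[
(h_k,x_k)=h_k(0)\big[(\cosh S,\sinh S)+O(\delta^2t)e^S\big].
\]
Hence $h\cdot x=(\frac14+o(1))|h(0)|^2e^{2S}+o(1)$. Since $h\cdot x\le1$, we get $|h(0)|e^S\le2+o(1)$. It follows that $|h|,|x|\le1+o(1)$ and $|x|_\infty=o(\delta)$. Also $S=O(\log K)$, so $t=O(\log^2K)$. None of the three constraints is reached, and training therefore stops. At that time $h\cdot x\to1$, so $|h(0)|e^S\to2$ and $S\to\infty$. This proves the first claim.

The limits and upper bounds now follow from the law of large numbers and the usual bound on a Gaussian maximum. Ranking units by $|h_k^\dagger|$ instead of $|Z_k|$ changes only $o(K)$ elements of a mask. By Cauchy--Schwarz, this does not change the limits of the empirical moments.

It remains to estimate $\xi$. For LoRA, let $\bar Z$ and $W$ be the averages of $Z_k$ and $Z_k^2$ over one group. For a mask or full fine-tuning, let $\bar Z=Z_1\mathbf 1_{\rm plastic}$ and $W=Z_1^2$, where the indicator refers to the limiting selection rule. Then
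\[
K^2|QX^2\Pi x|^2\to\mathbb E[W^2\bar Z^2]-\frac{\mathbb E[W\bar Z^2]^2}{\mathbb E[\bar Z^2]} .
\]
The limit is positive, because $W$ is not constant on $\{\bar Z\ne0\}$. Since $Q$ has rank $L-1\asymp K$, we have $|Qh(0)|\asymp\sigma$. Since $Z'$ is independent of $x$ and $\Pi$, the cosine of the angle between the two terms of \eqref{eq:xi} tends to zero. Thus $|\xi|\asymp\sigma+c/K$.
\end{proof}

The remaining arguments are deterministic. They use Lemma~\ref{lem:switch}, together with the bounds $|h(0)|\le2\sigma$ and $|h(0)|_\infty\le\sigma\delta$, which also hold with probability tending to one.

\section{Comparison with a linear network}

\paragraph{Coordinates and norm.}
Set $a=UA$, with columns $a_1,a_2\in\R^K$, and $D=BU^T-\mu\Pi$. Then
\[
J=xe_1^T+(\mu I+D)a,\qquad a=\Pi a,\qquad D=D\Pi .
\]
We treat $c$ as a coordinate with $\dot c=0$, and write $Y=(c,h,a,D)$. Define
\[
\|y\|=|y|+\delta^{-1}|y|_\infty\quad(y\in\R^K),\qquad
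\|D\|=|D|+\delta^{-1}\Big(\max_k|D_{k\cdot}|+\max_k|D_{\cdot k}|\Big),
\]
and $\|Y\|=|c|+\|h\|+\|a_1\|+\|a_2\|+\|D\|$. Inner products, outer products and the maps $(D,y)\mapsto Dy,\,D^Ty$ are bounded bilinear maps in these norms, uniformly in $K$.

Let $V=\operatorname{span}(x,\Pi x)$, and let $R$ be the orthogonal projector onto $V$. It commutes with $\Pi$, and $Q=\Pi(I-R)$. By Lemma~\ref{lem:switch}, the maps $\Pi$, $R$ and $Q$ are uniformly bounded for $\|\cdot\|$, and
\begin{equation}\label{eq:onV}
\|y\|\le C|y|,\qquad \|X^2y\|\le C|y|/K\qquad(y\in V).
\end{equation}

\paragraph{The linear-network flow.}
Replacing $E^\ddagger$ in \eqref{eq:flow} by $|r|^2$, where $r=e-J^Th$, gives
\begin{equation}\label{eq:lin}
\dot h=Jr,\qquad \dot a=(\mu\Pi+D)^Th\,r^T,\qquad \dot D=\lambda\,h\,(ar)^T .
\end{equation}
Write this vector field as $\cL Y+\cN(Y)$, with linear part
\[
\cL Y=\big(0,\ (c-x\cdot h)x+\mu a_2,\ (0,\mu\Pi h),\ 0\big).
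\]
For $\|Y\|\le\frac12$, the derivative of $\cN$ has norm at most $C\|Y\|$.

The flow \eqref{eq:lin} preserves the two subspaces
\[
\cM_{\re}=\{h=Rh,\ a=Ra,\ D=RDR\},\qquad
\cM_{\spa}=\{c=0,\ Rh=0,\ Ra=0,\ a_1=0,\ RD=DR=0\}.
\]
For the second subspace, note that $r_1=0$ on it. On $\cM_\spa$ we also have $J^Tx=|x|^2e_1$, so the Task 1 output does not change.

Let $Y^\re$ be the orthogonal projection of $Y$ onto $\cM_\spa^\perp$, and $Y^\spa$ its projection onto $\cM_\re^\perp$. Both projections are uniformly bounded and commute with $\cL$. Since $\cM_\spa\perp\cM_\re$, we have $\|Y-Y^\re\|\le C\|Y^\spa\|$. Comparing $\cN(Y)$ with its values at $Y-Y^\re\in\cM_\spa$ and at $Y-Y^\spa\in\cM_\re$ gives
\begin{equation}\label{eq:N}
\|\cN(Y)^\re\|\le C\|Y\|\,\|Y^\re\|,\qquad \|\cN(Y)^\spa\|\le C\|Y\|\,\|Y^\spa\|.
\end{equation}

\paragraph{Growth rates.}
On $\cM_\re^\perp$, the combinations $Q(h\pm a_2)$ evolve under $\cL$ at rates $\pm\mu$, and all other coordinates are constant.

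On $\cM_\spa^\perp$, only $(Rh,Ra_2)$ moves. It evolves under a symmetric matrix of size at most three, with forcing $(cx,0)$. Let $q=|x|^2$ and $\omega_K=|\Pi x|^2/q$. In the basis given by $\Pi x$ and $(I-\Pi)x$, the nonzero eigenvalues $\mu\vartheta$ satisfy
\[
(1-\vartheta^2)(q+\mu\vartheta)=q\,\omega_K .
\]
This cubic has one root in each of $(-\infty,-1)$, $(-1,0]$ and $(0,1)$. Call the positive root $\theta_K$ and put $\nu=\mu\theta_K$. Then $\theta_K\to\theta$, and
\begin{equation}\label{eq:semigroup}
\|e^{t\cL}Y^\re\|\le Ce^{\nu t}\|Y^\re\|,\qquad \|e^{t\cL}Y^\spa\|\le Ce^{\mu t}\|Y^\spa\|\qquad(t\ge0).
\end{equation}

Let $Y^0(t)=e^{t\cL}(1,0,0,0)$, which lies in $\cM_\re$, and let $h^0(t)$ be its head. The head $h_*$ of the unstable eigenvector satisfies $x\cdot h_*\ne0$. Otherwise the eigenvalue equation would force $h_*\in V\cap\operatorname{range}\Pi\cap x^\perp=\{0\}$. The forcing therefore excites this eigenvector, and $\|Y^0(t)\|\asymp e^{\nu t}$.

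\begin{lemma}[Correction due to the activation]\label{lem:erf}
The flow \eqref{eq:flow} has the form $\dot Y=\cL Y+\cN(Y)+\cW(Y)$. On sets where $\|Y\|$ is bounded,
\[
\|\cW(Y)\|\le\varepsilon\|Y\|,\qquad
\big\|(\cW(Y)-\cC Y)^\spa\big\|\le\varepsilon\|Y\|\,(\|Y\|+\varepsilon),
\]
where $\cC Y=-\frac b2\big(0,\ X^2(\cL Y)_h,\ (0,\mu\Pi X^2h),\ 0\big)$ and $(\cL Y)_h$ is the head component of $\cL Y$.
\end{lemma}

\begin{proof}
Let $m=\|Y\|$. The quantities $h_k$, $J_k-x_ke_1$ and $J_k\cdot e$ are $O(\delta m)$, and $J_k=O(\delta)$. Hence
\[
d_k=1-\tfrac b2x_k^2+O(\delta^2(m+\delta^2)).
\]
Put $\tilde r=e-\sum_lh_l\hat J_l$. Then $\tilde r=r+O(\delta^2m)$ and $\tilde r=e+O(m)$, so $J_k\cdot\tilde r=O(\delta m)$. Expanding \eqref{eq:grad}, and using $\sum_l|h_l||J_l|\le Cm$, we obtain
\begin{align*}
-\tfrac12\partial_{h_k}E^\ddagger&=(1-\tfrac b2x_k^2)\,J_k\cdot\tilde r+O(\delta^3m(m+\delta^2)),\\
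-\tfrac12\partial_{J_k}E^\ddagger&=(1-\tfrac b2x_k^2)\,h_k\tilde r+O(\delta^3m(m+\delta^2)).
\end{align*}
A vector with entries $O(\delta^3)$ has norm $\|\cdot\|$ at most $\varepsilon$. Thus, up to errors of norm $\varepsilon m(m+\varepsilon)$,
\[
-\tfrac12\nabla_hE^\ddagger=Jr+(\tilde r-r)_1\,x-\tfrac b2X^2(\cL Y)_h,\qquad
-\tfrac12\nabla_JE^\ddagger=hr^T-\tfrac b2X^2h\,(0,1).
\]
The term $(\tilde r-r)_1x$ has norm at most $\varepsilon m$ and lies in $V$, so it has no spare part. Substituting into
$\dot a=-\frac12(\mu\Pi+D)^T\nabla_JE^\ddagger$ and $\dot D=-\frac\lambda2\nabla_JE^\ddagger\,a^T$
gives both claims.
\end{proof}

\begin{lemma}[Reaching the target level]\label{lem:finite}
Let $\bar Y$ solve \eqref{eq:lin}, with $\|\bar Y(0)\|\le C$.
\begin{enumerate}
\item[(a)] Suppose that $\bar c-|r(0)|$ is bounded below by a positive constant. Then $\frac{d}{dt}|r|^2\le-|r|^2/(C(1+t))$. In particular $r\to0$, uniformly in $K$.
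\item[(b)] Suppose that $|r|^2$ crosses $\ell$ at a bounded time, with derivative bounded away from zero. Let a solution of \eqref{eq:flow} start at distance $o(1)$ from $\bar Y(0)$. Assume that the two solutions have the same $c$, or that both values of $c$ are $o(1)$. Then the solution of \eqref{eq:flow} reaches $E^\ddagger=\ell$. At that time $E^\dagger=|\bar J^Tx-e_1|^2+o(1)$, where $\bar J$ is the first layer of $\bar Y$ at its crossing.
\end{enumerate}
\end{lemma}

\begin{proof}
Since \eqref{eq:lin} is a gradient flow, $|r|$ does not increase, and the Euclidean displacement up to time $t$ is at most $C\sqrt t$.

For (a), we have
\[
a_2\cdot(\mu\Pi+D)^Th=\bar c-r_2\ge\bar c-|r(0)| .
\]
Hence $|(\mu\Pi+D)^Th|^2\ge1/(C(1+t))$. The contribution of $\dot a$ alone gives $\frac d{dt}|r|^2\le-2|(\mu\Pi+D)^Th|^2|r|^2$.

For (b), once the Euclidean norms are bounded, \eqref{eq:lin} gives a linear differential inequality for the remaining terms of $\|\bar Y\|$. So $\|\bar Y\|$ stays bounded on bounded intervals. By Lemma~\ref{lem:erf} and Gronwall's inequality, the two solutions stay at distance $o(1)$ on such intervals. By \eqref{eq:linerr} and transversality, their crossing times differ by $o(1)$. The formula for $E^\dagger$ follows from \eqref{eq:linerr} and $|h^\dagger-x|\to0$.
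\end{proof}

\section{The race between re-use and spare modes}
\label{app:race}

In this appendix $c,\sigma\to0$ and $c+\sigma\ge K^{-O(1)}$. Define
\[
s=\sigma+\frac cK,\qquad u(t)=(c+\sigma)e^{\nu t},\qquad v(t)=se^{\mu t}.
\]
Fix a small constant $\rho>0$, and let $T$ be the time at which $\max(u,v)=\rho$. Then $T\to\infty$ and $T=O(\log K)$. In the next lemma, $C$ and the constants in $O(\rho^2)$ do not depend on $\rho$.

\begin{lemma}\label{lem:race}
If $\rho$ is small enough, then on $[0,T]$
\begin{gather}
\|Y^\re\|\le Cu+o(1)v,\qquad \|Y^\spa\|\le Cv+o(1)u,\label{eq:env}\\
\|Y^\re-cY^0\|\le C\sigma e^{\nu t}+C(u+v)^2+\varepsilon(u+v).\label{eq:close}
\end{gather}
At time $T$,
\begin{equation}\label{eq:exit}
Q(h+a_2)=e^{\mu T}\xi+O(\rho^2)+o(1),\qquad Q(h-a_2)=O(\rho^2)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Work on an initial interval on which $\|Y\|\le C_0(u+v)$, where $C_0\rho\le\frac14$. There $\int\|Y\|\,dt\le CC_0\rho\le C$. We prove \eqref{eq:env} on this interval with $C$ independent of $C_0$. Since $\|Y\|\le\|Y^\re\|+C\|Y^\spa\|$, choosing first $C_0$ large and then $\rho$ small extends the interval to $[0,T]$.

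\emph{Step 1: the re-use part.} By Duhamel's formula, \eqref{eq:N}, \eqref{eq:semigroup} and Lemma~\ref{lem:erf},
\[
\|Y^\re(t)\|\le Cu(t)+\int_0^te^{\nu(t-t')}\big(C\|Y\|\,\|Y^\re\|+\varepsilon\|Y\|\big)\,dt' .
\]
Gronwall's inequality and $T=O(\log K)$ give $\|Y^\re\|\le Cu+\varepsilon(u+v)$. Subtracting $cY^0$ in Duhamel's formula, and using $\|\cN(Y)\|\le C\|Y\|^2$, gives \eqref{eq:close}. The constant in \eqref{eq:close} depends on $C_0$, but below it is always multiplied by $\varepsilon$.

\emph{Step 2: the forcing of the spare part.} We have $\|\cC\|\le\varepsilon$ and $\|Y-cY^0\|\le\|Y^\re-cY^0\|+C\|Y^\spa\|$. Also $\sigma e^{\nu t}\le v\le1$. Lemma~\ref{lem:erf}, \eqref{eq:N} and \eqref{eq:close} therefore give
\begin{equation}\label{eq:sp}
\dot Y^\spa=\cL Y^\spa+c\,(\cC Y^0)^\spa+O\big((\|Y\|+\varepsilon)\|Y^\spa\|\big)+O(g),\qquad g=\varepsilon\,(v+u^2+\varepsilon u).
\end{equation}
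By \eqref{eq:onV}, $\|\cC Y^0(t)\|\le Ce^{\nu t}/K$.

Let $G(t)=\int_0^te^{-\mu t'}g\,dt'$. We claim that
\begin{equation}\label{eq:G}
e^{\mu t}G(t)\le o(1)\,(u(t)+v(t)).
\end{equation}
The term $\varepsilon v$ contributes at most $\varepsilon Ts=o(s)$ to $G$. The term $\varepsilon^2u$ contributes at most $C\varepsilon^2(c+\sigma)$, which is $o(s)$ because $c+\sigma\le Ks$. For the term $\varepsilon u^2$, split the integral according to the size of $u(t')$.
\begin{itemize}
\item Where $u(t')\le K^{-\theta_K/2}$, the contribution to $G$ is at most $C\varepsilon K^{-\theta_K/2}(c+\sigma)=o(s)$.
\item Elsewhere, $e^{\mu(t-t')}=(u(t)/u(t'))^{1/\theta_K}\le K^{1/2}u(t)$. Since $\int u^2\le C$, the contribution to $e^{\mu t}G$ is at most $C\varepsilon K^{1/2}u(t)=o(1)u(t)$.
\end{itemize}
This proves \eqref{eq:G}. Since $G$ is nondecreasing, Gronwall's inequality applied to \eqref{eq:sp} yields
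\begin{equation}\label{eq:spbound}
e^{-\mu t}\|Y^\spa(t)\|\le C\,(s+G(t)).
\end{equation}
This completes the proof of \eqref{eq:env}.

\emph{Step 3: the amplitude of the spare modes.} Let $\zeta=Q(h+a_2)$. By \eqref{eq:sp},
\[
\dot\zeta=\mu\zeta-\tfrac{bc}2\,QX^2(\dot h^0+\mu h^0)+O\big((\|Y\|+\varepsilon)\|Y^\spa\|+g\big).
\]
By \eqref{eq:G} and \eqref{eq:spbound}, the last term contributes $O(\rho^2)+o(1)$ to $\zeta(T)$. In the Duhamel integral of the middle term, we may extend the upper limit from $T$ to $\infty$ at a cost $O(u(T)/K)$.

Put $H=\int_0^\infty e^{-\mu t}h^0\,dt$, which converges because $\nu<\mu$. Since $h^0(0)=0$,
\[
\int_0^\infty e^{-\mu t}(\dot h^0+\mu h^0)\,dt=2\mu H .
\]
The Laplace transform of $\dot Y^0=\cL Y^0$ at $\mu$ reads
\[
\mu(I-\Pi)H+(x\cdot H)\,x=x/\mu .
\]
Applying $\Pi$ gives $x\cdot H=1/\mu$, and then $(I-\Pi)H=0$. As $H\in V$, it follows that $H=\Pi x/(\mu|\Pi x|^2)$. This is the first part of \eqref{eq:exit}, with $\xi$ as in \eqref{eq:xi}.

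Finally, $Q(h-a_2)$ starts at size $O(\sigma)$, decays at rate $\mu$, and is forced by $O(\|Y\|^2+\varepsilon)$. This gives the second part.
\end{proof}

\paragraph{The re-use orbit.}
On $\cM_\re$ we can write $J=xe_1^T+w\alpha^T$, with $w\in V$ and $\alpha\in\R^2$. The flow \eqref{eq:lin} becomes
\begin{equation}\label{eq:red}
\dot h=r_1x+(\alpha\cdot r)\,w,\qquad \dot\alpha=(h\cdot w)\,r,\qquad \dot w=\lambda(\alpha\cdot r)\,h .
\end{equation}
Use the orthonormal basis $n_1\propto\Pi x$, $n_0\propto(I-\Pi)x$ of $V$, omitting $n_0$ for full fine-tuning. In this basis \eqref{eq:red} has fixed dimension, and its coefficients converge to those given by $x=\sqrt\omega\,n_1+\sqrt{1-\omega}\,n_0$. In the limit,
\begin{equation}\label{eq:F}
|J^Tx-e_1|^2=(x\cdot w)^2|\alpha|^2 .
\end{equation}

We use the strong unstable manifold theorem \citep{hps} in the following form. Suppose that an equilibrium of a smooth vector field has one simple positive eigenvalue, and that all other eigenvalues have nonpositive real part. Then exactly two nonconstant orbits approach it exponentially fast as $t\to-\infty$. They leave along the two directions of the eigenvector, and locally they depend in a $C^1$ way on smooth parameters.

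For $c=0$, the theorem applies to the equilibrium $(h,\alpha,w)=(0,0,\mu n_1)$ of \eqref{eq:red}. The two orbits are exchanged by the symmetry $(h,\alpha_2)\mapsto(-h,-\alpha_2)$, which preserves $|r|$ and \eqref{eq:F}. We call either of them the \emph{re-use orbit}. Along it, $|r|^2$ decreases strictly from $1$, and it tends to $0$ by Lemma~\ref{lem:finite}(a). We define $F_*(\ell)$ as the value of \eqref{eq:F} at the point where $|r|^2=\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $\rho$ so small that $E^\ddagger>\ell$ on $[0,T]$. Note that
\[
u=(c+\sigma)(v/s)^{\theta_K},\qquad
\frac c{s^{\theta_K}}\asymp\min\Big\{\frac c{\sigma^{\theta_K}},\ c^{1-\theta_K}K^{\theta_K}\Big\}.
\]
Since $\theta_K\to\theta$, this ratio tends to $0$ in case (i) and to $\infty$ in case (ii). In both cases $\sigma/s^{\theta_K}\to0$.

\emph{Case (i).} Here $u(T)\to0$ and $v(T)=\rho$. By \eqref{eq:env}, $Y(T)$ is at distance $o(1)$ from its projection $\bar Y$ onto $\cM_\spa$. By Lemma~\ref{lem:switch}, $e^{\mu T}|\xi|\ge\rho/C$. At $\bar Y$ we have $r_1=0$, and \eqref{eq:exit} gives
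\[
1-r_2=h\cdot(\mu I+D)a_2=\frac\mu4\Big(|Q(h+a_2)|^2-|Q(h-a_2)|^2\Big)+O(\rho^3)\ge\frac{\rho^2}C
\]
for small $\rho$ and large $K$. Both parts of Lemma~\ref{lem:finite} apply to the solution of \eqref{eq:lin} started at $\bar Y$. That solution stays in $\cM_\spa$, where $J^Tx=|x|^2e_1$. Hence $F_K(\ell)\to0$.

\emph{Case (ii).} Here $\sigma=o(c)$, $v(T)\to0$ and $u(T)=\rho$. By \eqref{eq:env}, $Y^\spa\to0$ uniformly on $[0,T]$, and
\[
\|Y(T+t)\|\le C\rho e^{\nu t}+o(1)\qquad(-T\le t\le0).
\]
By \eqref{eq:close} and $\|Y^0(T)\|\asymp e^{\nu T}$, we also have $\|Y(T)\|\ge\rho/C$ for small $\rho$ and large $K$.

Consider the $\cM_\re$-component of $Y(T+\cdot)$ in the basis above. It solves \eqref{eq:red} up to an error $o(1)$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly on $(-\infty,0]$. The limit is a nonconstant solution of the limiting system with $c=0$, and it approaches the equilibrium exponentially fast as $t\to-\infty$. It is therefore the re-use orbit. Lemma~\ref{lem:finite}, applied from time $T$, gives $F_K(\ell)\to F_*(\ell)$ along the subsequence. The limit does not depend on the subsequence.

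\emph{Positivity.} On the re-use orbit, $(h\cdot w)\alpha_2=1-r_2>0$, so $\alpha\neq0$. The function $x\cdot w$ is real analytic in $t$ and tends to $\mu\sqrt\omega>0$ as $t\to-\infty$. It is constant if $\lambda=0$. In general it has finitely many zeros on each half-line $(-\infty,t_0]$. The last claims of the theorem follow from \eqref{eq:F}.
\end{proof}

\section{Forgetting along the re-use dynamics}
\label{app:orbit}

This appendix proves Theorem~\ref{thm:height}. For fixed $c>0$, the initial state is at distance $o(1)$ from $\cM_\re$. Consider the solution of \eqref{eq:red} started at $(0,0,\mu n_1)$. It is a nonstationary gradient flow, so it crosses levels of $|r|^2$ transversally. By Lemma~\ref{lem:finite}(b), $F_c(\ell)$ is the value of \eqref{eq:F} when this solution reaches $|r|^2=\ell$, provided that it does.

When $\lambda=0$, write $h=h_0n_0+h_1n_1$ and $j=\sqrt\omega\,e_1+\mu\alpha$. Then
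\[
\dot h_0=\sqrt{1-\omega}\;r_1,\qquad \dot h_1=j\cdot r,\qquad \frac{dj}{dt}=p\,h_1r,\qquad r=e-\sqrt{1-\omega}\,h_0e_1-h_1j .
\]
The forgetting is $\omega|j-\sqrt\omega e_1|^2$, and the balance law is
\begin{equation}\label{eq:balance}
|j|^2-p\,h_1^2=\omega .
\end{equation}
Put $f=h_1j_2=\bar c-r_2$.

\paragraph{Part (a).}
Take $\omega=p=1$ and $c=0$. By \eqref{eq:balance}, $\dot h_1=j_2-h_1(1+h_1^2)$. Also $\frac d{dt}j_2=h_1(1-h_1j_2)$. Using $1+1/\varphi=\varphi$, we get
\[
\frac d{dt}\Big(h_1-\frac{j_2}\varphi\Big)=-(\varphi+h_1^2)\Big(h_1-\frac{j_2}\varphi\Big).
\]
The re-use orbit is bounded as $t\to-\infty$, so $h_1=j_2/\varphi$ on it. Hence $j_2^2=\varphi f$ and $h_1^2=f/\varphi$. The balance law gives $j_1^2=1-f$, and $j_1>0$ because $\frac d{dt}j_1=-h_1^2j_1$. Therefore
\[
|r|^2=\frac{f(1-f)}\varphi+(1-f)^2=(1-f)\Big(1-\frac f{\varphi^2}\Big),\qquad |j-e_1|^2=\big(1-\sqrt{1-f}\big)^2+\varphi f .
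\]
As $\ell\to0$ we have $f\to1$, and the forgetting tends to $1+\varphi=\varphi^2$.

Now fix $c\in(0,1]$. Since $\dot h_1(0)=c>0$, we have $|r|<1$ for all $t>0$. From $|h_1||j|\ge1-|r|$ and \eqref{eq:balance}, $h_1$ stays positive and is eventually bounded away from zero. Since $\frac d{dt}|r|^2\le-2h_1^2|r|^2$, it follows that $h_1j\to e$. The balance law then gives $|j|^4-|j|^2\to1$, so $j\to\sqrt\varphi\,e$. The forgetting tends to $|\sqrt\varphi\,e-e_1|^2=\varphi^2-2c\sqrt\varphi$.

\paragraph{Part (b).}
Multiplying \eqref{eq:balance} by $j_2^2$ gives
\[
j_2^4=pf^2+(\omega-j_1^2)\,j_2^2 .
\]
So, when $f>0$,
\begin{equation}\label{eq:between}
j_2^2\ \text{ lies between }\ \mu f\ \text{ and }\ \mu f+\omega-j_1^2 .
\end{equation}
For $\omega<1$, define
\[
\Lambda=\frac{j_1^2}p+\Big(h_0-\frac c{\sqrt{1-\omega}}\Big)^2 .
\]
For $\omega=1$ and $c=0$, keep only the first term. Direct differentiation gives $\dot\Lambda=-2r_1^2$.

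On the re-use orbit, $c=0$ and $\Lambda(-\infty)=\omega/p$. Hence $j_1^2\le\omega$, and \eqref{eq:between} yields
\[
\mu f\le|j-\sqrt\omega e_1|^2\le\mu f+2\omega-2\sqrt\omega\,j_1\le\mu f+4\omega .
\]
At the level $\ell$ we have $|f-1|\le\sqrt\ell$. This proves the two-sided bound.

Now fix $c\in(0,1)$ and $\beta\in(0,\bar c^{\,2})$. As $\omega\to0$, on bounded time intervals $(h_1,j)\to0$ and $h_0\to c(1-e^{-t})$. So there is a time $t_0$ such that, for all small $\omega$, we have $r_2>0$ on $[0,t_0]$ and $\Lambda\le\beta$ from $t_0$ on.

We claim that $|r|<\bar c$ at some time. As long as $r_1$ and $r_2$ are positive, $h_1$, $j_1$ and $j_2$ are positive and increasing for $t>0$. There are three cases.
\begin{itemize}
\item If $r_1$ vanishes first, then $|r|=\bar c-f<\bar c$ at that time.
\item If $r_2$ vanishes first, it does so after $t_0$. At that time $|r|=r_1\le c-\sqrt{1-\omega}\,h_0\le\sqrt\beta<\bar c$.
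\item If neither vanishes, then $r_2$ decreases, while $\liminf r_1=0$ because $\int r_1^2<\infty$.
\end{itemize}
The claim follows. By Lemma~\ref{lem:finite}(a), $r\to0$, so every level is reached and $f\to\bar c$. Since $j_1^2\le p\beta$ after $t_0$, \eqref{eq:between} gives
\[
\limsup_{t\to\infty}\Big|\,|j-\sqrt\omega e_1|^2-\mu\bar c\,\Big|\le C(\beta+\omega).
\]
Let $\omega\to0$ and then $\beta\to0$.

\paragraph{Part (c).}
The system \eqref{eq:red} with $c=0$ depends smoothly on $\sqrt\omega$ near $0$. At $\omega=0$ its equilibrium still has a single positive eigenvalue, equal to $\mu$. The corresponding orbit lies in the invariant set $x\cdot h=x\cdot w=\alpha_1=0$. By Lemma~\ref{lem:finite}(a), it crosses the level $\ell$ transversally. The crossing point of the re-use orbit is therefore a $C^1$ function of $\sqrt\omega$. At that point $x\cdot w=O(\sqrt\omega)$ and $\alpha=O(1)$, so \eqref{eq:F} gives $F_*(\ell)=O(\omega)$. \qed

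\end{document}
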